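# On the price of nonnegative weights in finite Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of densities on the real line by finite Gaussian mixtures with free means and variances, and determine how much is lost by requiring the weights to be nonnegative. Whatever accuracy in total variation is attained by $k$ Gaussians with real weights is attained, up to an additive $\epsilon$, by a genuine mixture of $O(k\log^2\frac1\epsilon)$ Gaussians. Nothing is assumed about the target or about the size and separation of the parameters, and the order is optimal simultaneously in $k\ge2$ and $\epsilon$. The upper bound combines local deconvolution with regularity estimates that are insensitive to cancellation. The lower bound rests on a one-sided form of the variation-diminishing property. As applications, we find the optimal number of components for Besov densities, including the logarithmic factor, and give the location-scale lower bound asked for in [MWY24]. In two or more dimensions the price of nonnegativity is at least polynomial in $1/\epsilon$.

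## 1 Introduction

In most applications of Gaussian mixtures, each component has its own mean and variance. Let $\phi_\sigma$ be the density of $N(0,\sigma^2)$ and $\phi=\phi_1$. A *Gaussian sum* with $k$ terms is a function
$$S(x)=\sum_{j=1}^k c_j\,\phi_{\sigma_j}(x-\theta_j),\qquad c_j,\theta_j\in\mathbb R,\quad \sigma_j>0 .$$
We call $S$ *positive* if all $c_j\ge0$, a *signed mixture* if $\sum_j c_j=1$, and a *mixture* if both hold. For a probability density $f$, define
$$\mathcal E(m,f)\triangleq\inf_g \mathrm{TV}(f,g),\qquad \mathrm{TV}(f,g)=\tfrac12\|f-g\|_1,$$
where $g$ ranges over mixtures with at most $m$ components. Let $m^\star(\epsilon,f)$ be the smallest order of a mixture within distance $\epsilon$ of $f$, and let $m^\star(\epsilon,\mathcal F)\triangleq\sup_{f\in\mathcal F}m^\star(\epsilon,f)$. We write $\mathcal E_\pm$ and $m^\star_\pm$ for the same quantities with signed mixtures as approximants.

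Ma, Wu and Yang [MWY24] determined the analogous complexity when the target is a Gaussian location mixture and all components have the same variance. Their converse uses the low rank of a trigonometric moment matrix. This structure disappears when the variances are free, and they leave lower bounds for that case as an open problem [MWY24, Section 5.4].

With free variances, the sharp results in the literature concern real weights [KP02, HR10, Dar26]. Their constructions use cancellation, so the approximants need not be densities, and they have no interpretation through latent classes. Negative weights have also been introduced deliberately in machine learning, in order to save components [ZZ05, RD14, RC21, LSM+24]. Both lines of work raise the same question: how much larger than $m^\star_\pm$ can $m^\star$ be?

### 1.1 Main results

Our first result answers this question within universal constants. Let $\mathcal S_k$ be the set of probability densities that are signed mixtures with at most $k$ terms.

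**Theorem 1.** *There are universal constants $C,\epsilon_0>0$ such that the following holds. For every density $f$ on $\mathbb R$, every $k\ge1$ and every $\epsilon\in(0,\frac12]$,*
$$\mathcal E(m,f)\le \mathcal E_\pm(k,f)+\epsilon\qquad\text{whenever}\quad m\ge Ck\log^2\frac1\epsilon. \tag{1}$$
*The order of $m$ cannot be reduced: for all $k\ge2$ and $\epsilon\le\epsilon_0$,*
$$m^\star(\epsilon,\mathcal S_k)\asymp k\log^2\frac1\epsilon. \tag{2}$$

There is no relation between $k$ and $\epsilon$ in Theorem 1. The signed approximant may have arbitrarily large weights, colliding components, and variances of any orders of magnitude. Hence every approximation theorem for signed mixtures in $L_1$ gives one for mixtures. For instance, $\mathcal E_\pm(k,f)=O(k^{-s})$ implies $\mathcal E(m,f)=O((\log^2m/m)^s)$.

On the other hand, (2) says that each subtracted Gaussian can cost $\log^2\frac1\epsilon$ components. Since $H^2/2\le\mathrm{TV}\le H$, (2) also holds for the Hellinger distance $H$.

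The same factor appears for a classical smoothness class. For $s>0$, let $\tau=1/(1+s)$, $r=\lfloor s\rfloor+1$, and
$$|f|_{B^s}\triangleq\Big(\int_0^\infty \big(t^{-s}\omega_r(f,t)_\tau\big)^\tau\,\frac{dt}t\Big)^{1/\tau},$$
where $\omega_r(f,\cdot)_\tau$ is the $r$th modulus of smoothness in $L_\tau[0,1]$. This is the seminorm of the Besov space $B^s_{\tau,\tau}$, which governs free-knot spline approximation in $L_1$ [Pet88]. Let $\mathcal B_s$ be the set of densities on $[0,1]$ with $|f|_{B^s}\le1$.

**Theorem 2.** *For every $s>0$ and all sufficiently small $\epsilon$,*
$$m^\star(\epsilon,\mathcal B_s)\asymp_s \epsilon^{-1/s}\log^2\frac1\epsilon,\qquad\text{whereas}\qquad m^\star_\pm(\epsilon,\mathcal B_s)\asymp_s\epsilon^{-1/s}.$$

Thus Gaussian mixtures fall short of free-knot splines and of signed mixtures by exactly a squared logarithm in the number of components.

We briefly describe the proofs. If a function is close to a nearly constant polynomial on a complex disc, it can be deconvolved locally without losing positivity. Moment matching then represents it there with $O(\log\frac1\epsilon)$ components. The main work is to show that $O(k\log\frac1\epsilon)$ discs suffice for any Gaussian sum with $k$ terms. We prove this by counting sign changes, and never estimate an individual weight.

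For the converse, we show that a positive sum of $m$ Gaussians that drops below a constant at one point cannot stay closer than $e^{-O(\sqrt m)}$ to that constant on an adjacent interval (Theorem 5). This is false for real weights, already with one term.

### 1.2 Comparison with previous results

Kyriazis and Petrushev [KP02] and Hangelbroek and Ron [HR10] showed that Gaussian sums with real weights attain the rates of nonlinear wavelet approximation. The signed upper bound in Theorem 2 is of this type and is included for comparison.

Darrow [Dar26] recently found the sharp root-exponential rate of uniform approximation of piecewise analytic functions by Gaussian sums. Those lower bounds allow real weights, so they cannot by themselves separate $m^\star$ from $m^\star_\pm$. In (2) the signed error is zero.

For nonnegative weights, moment matching handles targets that are already mixtures [GV01, Zha09, MWY24]. The construction of [KRV10] uses a common variance, and obtains positivity from smoothness and tail conditions on $\log f$.

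To our knowledge, no polylogarithmic comparison such as (1) was known, and neither were the lower bounds for $m^\star$ in Theorems 1 and 2. The exponential separation in [LSM+24] is of a different kind: it concerns structured probabilistic circuits as the number of variables grows.

### 1.3 Related work

That Gaussian convolution creates no sign changes is classical [Kar68]. Kalai, Moitra and Valiant [KMV10] used this fact to count the zeros of a Gaussian sum by removing the narrowest component. Lemma 2 and the induction in Theorem 5 follow their idea.

The principle that few sign changes of high derivatives force analyticity appears in the work of Pólya and Wiener [PW42]. Lemma 4 is a local, quantitative statement of this kind. Cancellation-free derivative estimates for Gaussian sums with a common variance are due to Erdélyi [Erd06]. The balance between the number of scales and the accuracy at each scale, which produces the squared logarithm, is familiar from rational approximation [New64].

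### 1.4 Organization

Section 2 collects facts on sign changes and location mixtures. Sections 3 and 4 prove the upper and lower bounds of Theorem 1. Section 5 proves Theorem 2 and treats location-scale mixing distributions, fixed targets, and multiple dimensions. Two lemmas are proved in the appendices.

### 1.5 Notations

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, are universal unless a dependence is indicated. We write $\Phi$ for the standard normal distribution function, $F_+=\max(F,0)$, and $|A|$ for cardinality or Lebesgue measure. If $f$ is a density and $g\neq0$ is a positive sum, then
$$\mathrm{TV}(f,g/\|g\|_1)\le\|f-g\|_1. \tag{3}$$

## 2 Preliminaries

### 2.1 Sign changes

Let $V(F;I)$ be the supremum of those $N\ge0$ for which there are $x_0<\dots<x_N$ in $I$ with $F(x_{i-1})F(x_i)<0$ for all $i$. Put $V(F)=V(F;\mathbb R)$. For two functions $u\le v$, define
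$$W(u,v)\triangleq\sup\{V(v;[y,\infty)):\ u(y)>0\},\qquad \sup\emptyset=0.$$
Both $V$ and $W$ are lower semicontinuous under pointwise convergence.

**Lemma 1.** *Let $u\le v$ have finitely many discontinuities and at most exponential growth. Then $V(\phi_\sigma*v)\le V(v)$ and $W(\phi_\sigma*u,\phi_\sigma*v)\le W(u,v)$.*

*Proof.* Define $V$ and $W$ for sequences in the same way, and put $\bar v_i=(v_i+v_{i+1})/2$. Inserting $\bar v_i$ between $v_i$ and $v_{i+1}$ creates no sign change, so $V(\bar v)\le V(v)$.

Suppose $\bar u_i>0$. If $u_i>0$, then $V(\bar v_i,\bar v_{i+1},\dots)\le V(v_i,v_{i+1},\dots)\le W(u,v)$. Otherwise $u_{i+1}>0$. In that case $\bar v_i$ and $v_{i+1}$ are both positive, and
$$V(\bar v_i,\bar v_{i+1},\bar v_{i+2},\dots)=V(v_{i+1},\bar v_{i+1},\bar v_{i+2},\dots)\le V(v_{i+1},v_{i+2},\dots)\le W(u,v).$$
Hence $W(\bar u,\bar v)\le W(u,v)$.

Now sample the functions on $2h\mathbb Z$, where $h=\sigma/\sqrt n$, and average $n$ times. This produces $\mathbb E\,v(x+h\sum_{i\le n}\varepsilon_i)$ on the lattice $nh+2h\mathbb Z$, where the $\varepsilon_i$ are independent random signs. Extended as a step function, it converges pointwise to $\phi_\sigma*v$, by the central limit theorem and uniform integrability. The same holds for $u$, and semicontinuity completes the proof. ∎

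**Lemma 2.** *For nonzero real polynomials $P_j$,*
$$V\Big(\sum_j P_j\,\phi_{\sigma_j}(\cdot-\theta_j)\Big)\le\sum_j(\deg P_j+2).$$
*In particular, $V(S^{(l)})\le(l+2)k$ for a Gaussian sum $S$ with $k$ terms.*

*Proof.* We use induction on the number of terms. By semicontinuity we may assume that the $\sigma_j$ are distinct. The $j$th term is a linear combination of the derivatives of $\phi_{\sigma_j}(\cdot-\theta_j)$ of order at most $\deg P_j$.

Let the narrowest term have parameters $\theta,\sigma$ and degree $n$. The remaining terms add up to $\phi_\sigma*G$, where $G$ has the same form with variances $\sigma_j^2-\sigma^2$. By taking finite differences, the narrowest term is the pointwise limit as $h\to0$ of $\phi_\sigma*b_h$. Here $b_h$ is constant on each of $n+1$ consecutive intervals of length $h$ starting at $\theta$, and zero elsewhere.

Overwriting $G$ by $b_h$ on these intervals adds at most $n+2$ sign changes. Apply Lemma 1 and let $h\to0$. ∎

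### 2.2 Location mixtures

We use the following consequence of [MWY24, Theorem 1]; see also [Zha09, Lemma 1].

**Lemma 3.** *Let $P$ be a probability measure on $[-M\sigma,M\sigma]$ and let $n\ge1$. There is a probability measure $Q$ with $O(M\sqrt n+n)$ atoms such that $\|\phi_\sigma*P-\phi_\sigma*Q\|_1\le e^{-n}$.*

## 3 Achievability via local deconvolution

### 3.1 General framework

Let $f\ge0$ be integrable and let $n\ge1$ be an integer. We say that $f$ is *$n$-flat at $x$ with radius $\rho$* if there are $\lambda>0$ and a real polynomial $P$ of degree at most $n$ such that
$$|P(z)-\lambda|\le\lambda/2\quad(z\in\mathbb C,\ |z-x|\le\rho),\qquad |f-P|\le e^{-n}\lambda\quad\text{on }[x-\rho,x+\rho].$$
Let $R_n(x)$ be the supremum of such radii, or zero if there are none.

On an interval of flatness $f\asymp\lambda$, so $R_n$ is finite. Flatness passes to smaller discs, so $R_n$ is $1$-Lipschitz.

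**Theorem 3.** *For every measurable $E\subset\{R_n>0\}$ with $\int_E dx/R_n<\infty$, there is a positive sum $g$ with at most $Cn\int_E dx/R_n$ terms such that*
$$\|f-g\|_1\lesssim\int_{E^c}f+e^{-n}\|f\|_1 .$$

*Proof.* **Step 1: a partition of unity.** Write $R=R_n$. Since $R$ is Lipschitz, $\int dx/R$ diverges at both ends of each component of $\{R>0\}$. Cut each component into cells $[a_j,a_{j+1}]$, $j\in\mathbb Z$, of $dx/R$-measure $1/20$, and put $r_j=R(a_j)$. On a cell, $R$ varies by a factor of at most $e^{1/20}$. Hence the length of the $j$th cell lies in $[r_j/22,r_j/19]$, and $f$ varies on it by a bounded factor.

Call a cell *heavy* if $E$ carries at least half of its $dx/R$-measure. There are at most $40\int_E dx/R$ heavy cells. The integral of $f$ outside them is $O(\int_{E^c}f)$.

Fix a small universal constant $\kappa>0$, and set
$$\sigma_j=\kappa r_j/\sqrt n,\qquad \chi_j(x)=\Phi\big((x-a_j)/\sigma_j\big).$$
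Let $\bar\chi_j$ equal $\chi_j$ on the zone $|x-a_j|\le r_j/50$ and $\mathbf 1\{x>a_j\}$ elsewhere. The zones are disjoint. Hence the functions $\psi_j=\bar\chi_j-\bar\chi_{j+1}$ are nonnegative and sum to one on the component.

Let $\mathcal J$ index the heavy cells and their neighbours, over all components. Then $\sum_{j\in\mathcal J}\psi_j$ is at most one everywhere and equals one on the heavy cells. It therefore suffices to approximate each $\psi_jf$ by a positive sum with $O(n)$ terms, with error $O(e^{-n}\int_{a_j}^{a_{j+1}}f)$.

**Step 2: smoothing one piece.** Translate and rescale so that $a_j=0$, $r_j=1$, and $f$ is $n$-flat at $0$ with radius $1/2$ and $\lambda=1$. The permitted error is now $O(e^{-n})$.

By the maximum principle, $|P(z)|\le\frac32\max(1,2|z|)^n$. In particular,
$$|P(x+\zeta)|\le\tfrac32e^{2n|\zeta|}\qquad(|x|\le\tfrac12,\ \zeta\in\mathbb C). \tag{4}$$
Put $\sigma=\sigma_j/2$ and $\zeta=\sigma(\sqrt2\,\xi'+i\xi)$, where $\xi,\xi'$ are independent standard normal variables. For small $\kappa$, the Cauchy–Schwarz inequality gives
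$$\mathbb E\big[e^{2n|\zeta|}\mathbf 1\{|\zeta|>0.1\}\big]\le C\exp\big(C\kappa^2n-cn/\kappa^2\big)\le e^{-n}/10. \tag{5}$$

We have $\chi_j-\chi_{j+1}=\phi_\sigma*q$, where $q$ is the same difference with both variances reduced by $\sigma^2$. Truncate the two terms of $q$ as in Step 1. This gives a function $\bar q$ with values in $[0,1]$ and support in $[-0.1,0.1]$.

For small $\kappa$, each truncation changes a function by $O(e^{-n})$ in $L_1$. Thus $\|\psi_j-\phi_\sigma*\bar q\|_1\lesssim e^{-n}$. Using flatness on $[-\frac12,\frac12]$ and (4)–(5) outside it, we obtain
$$\|\psi_jf-P\cdot(\phi_\sigma*\bar q)\|_1\lesssim e^{-n}. \tag{6}$$

**Step 3: deconvolution.** Let $\tilde P(x)=\mathbb E\,P(x+i\sigma\xi)$, which is a real polynomial. By rotation invariance, $\mathbb E\,\tilde P(x+\sigma\xi')=P(x)$. With $\sigma'=\sigma/\sqrt2$, we also have
$$\phi_{\sigma'}(x-y)\,\phi_{\sigma'}(y-\theta)=\phi_\sigma(x-\theta)\,\phi_{\sigma/2}\big(y-\tfrac{x+\theta}2\big).$$
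These two identities give
$$P\cdot(\phi_\sigma*\bar q)=\phi_{\sigma'}*p,\qquad p(y)=\int\bar q(\theta)\,\phi_{\sigma'}(y-\theta)\,\tilde P(2y-\theta)\,d\theta .$$

Since $\operatorname{Re}P\ge\frac12$ on the disc $|z|\le\frac12$, (4) and (5) show that $\tilde P(x)\ge0.45-0.15>0$ for $|x|\le0.4$. Hence $p\ge0$ on $[-0.15,0.15]$.

Next write $y=\theta+\sigma'\xi'$, so that $2y-\theta+i\sigma\xi=\theta+\zeta$. If $|\theta|\le0.1$ and $|y|>0.15$, then $|\zeta|>0.1$. So (4) and (5) also give $\int_{|y|>0.15}|p|\lesssim e^{-n}$.

By (6), $\psi_jf$ is therefore within $O(e^{-n})$ of the convolution of $\phi_{\sigma'}$ with a nonnegative measure of mass $O(1)$ on $[-0.15,0.15]$. Lemma 3 applies with $M\asymp\sqrt n$ and gives $O(n)$ terms. ∎

### 3.2 Gaussian sums with real weights

**Theorem 4.** *Let $S$ be a Gaussian sum with $k$ terms and let $\epsilon\in(0,\frac12]$. There is a positive sum $g$ with $O(k\log^2\frac1\epsilon)$ terms such that $\|S_+-g\|_1\le\epsilon\|S\|_1$.*

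The proof uses two lemmas, proved in Appendices A and B. The first turns a bound on sign changes into flatness. The second limits the number of scales on which a Gaussian sum can carry mass.

**Lemma 4.** *Let $r_0\le n$ be powers of two. Let $F$ be real-analytic on $I=[x-\rho,x+\rho]$, with $0<F\le2F(x)$ on $I$. Suppose $V(F^{(2r)};I)<r$ for every power of two $r\in[r_0,n]$. Then $F$ is $n$-flat at $x$ with radius $c\rho/r_0$.*

**Lemma 5.** *Let $S$ be a Gaussian sum with $k$ terms, let $\mathcal Z\subset\mathbb R$ be finite and nonempty, and let $\Delta(x)=\operatorname{dist}(x,\mathcal Z)$. If $|S|\Delta\le1$ on $\mathbb R$, then for all $\lambda\in(0,1]$,*
$$\int_{\{S\Delta\ge\lambda\}}\frac{dx}{\Delta(x)}\lesssim(k+|\mathcal Z|)\log\frac2\lambda .$$

*Proof of Theorem 4.* Normalize $\|S\|_1=k$. Let $n$ be a power of two, and put $\delta=e^{-n}$.

**Step 1: discarding little mass.** Let $\mathcal Z$ consist of

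- the points where $S$, $S'$ or $S''$ changes sign;
- every $n$th point, counted from the left, where $S^{(2n)}$ changes sign;
- $k$ points that divide $\int|S|$ into $k+1$ equal parts.

By Lemma 2, $|\mathcal Z|\le14k$. On each component $J$ of $\mathbb R\setminus\mathcal Z$, the function $|S|$ is strictly monotone and has integral at most one. Hence $h\triangleq S\Delta$ satisfies $|h|\le1$.

Let $\mu(dx)=dx/\Delta(x)$ and $E=\{h>\delta\}$. Lemma 5 gives $\mu(h\ge\lambda)\lesssim k\log\frac2\lambda$, and so
$$\int_{E^c}S_+=\int_{\{0<h\le\delta\}}h\,d\mu\le\int_0^\delta\mu(h\ge\lambda)\,d\lambda\lesssim kne^{-n}. \tag{7}$$

**Step 2: the doubling radius.** Consider a component $J$ on which $S>0$. Let $\rho(x)$ be the largest $\rho\le\Delta(x)/2$ such that $S\le2S(x)$ on $[x-\rho,x+\rho]$. We claim that $\rho$ is $1$-Lipschitz on $J$ and that
$$\int_E\frac{dx}{\rho(x)}\lesssim kn. \tag{8}$$

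By reflection, assume $S$ is increasing on $J$. If $S$ is concave on $J$, positivity implies $\rho=\Delta/2$. If $S$ is convex, then wherever $\rho<\Delta/2$ we have $S(x+\rho)=2S(x)$, and therefore
$$1+\rho'(x)=\frac{2S'(x)}{S'(x+\rho)},\qquad S'(x+\rho)\ge\frac{S(x)}\rho\ge S'(x)\ge0 .$$
At these points it follows that $|\rho'|\le1$ and $2S'/S-\rho'/\rho\ge1/\rho$. This proves the Lipschitz property.

At the same points, convexity gives $S(x+\Delta/2)\ge S(x)\Delta/(2\rho)$. Since $h(x+\Delta/2)\le1$, we get $h\Delta/\rho\le4$. The last bound also holds where $\rho=\Delta/2$.

Put $G=h^2\Delta/\rho=S^2\Delta^3/\rho$. Then $2h^2\le G\le4h\le4$. Considering the sets $\{\rho<\Delta/2\}$ and $\{\rho=\Delta/2\}$ separately, we find
$$(\log G)'\ge\frac1\rho-\frac4\Delta\qquad\text{almost everywhere on }J.$$
Integrating the derivative of $\log\max(G,\delta^2)$ over $J$ yields
$$\int_{J\cap\{G>\delta^2\}}\frac{dx}\rho\le\log\frac4{\delta^2}+4\mu\big(J\cap\{h\ge\delta^2/4\}\big).$$
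Since $E\subset\{G>\delta^2\}$, summing over the $O(k)$ components proves (8).

**Step 3: the radius of flatness.** For $x\in E$, let $I_x=[x-\rho(x)/2,\,x+\rho(x)/2]$ and
$$N(x)=\sum_{r\in\{1,2,4,\dots,n\}}V(S^{(2r)};I_x).$$
By the choice of $\mathcal Z$, we have $V(S^{(2n)};I_x)<n$. Let $r_0$ be the least power of two exceeding $N(x)$, or $n$ if that is smaller. Lemma 4 applies, and shows that for $f=S_+$,
$$R_n(x)\gtrsim\frac{\rho(x)}{1+N(x)} .$$

By Lemma 2, the derivatives in the definition of $N$ have at most $\sum_r(2r+2)k\le8nk$ sign changes on the whole line. For a fixed point $y$, the Lipschitz property of $\rho$ gives $\int_{\{x:\,y\in I_x\}}dx/\rho(x)\le3$. Together with (8), this yields
$$\int_E\frac{dx}{R_n}\lesssim\int_E\frac{1+N}{\rho}\,dx\lesssim kn .$$

By Theorem 3 and (7), there is a positive sum $g$ with $O(kn^2)$ terms and $\|S_+-g\|_1\lesssim ne^{-n}\|S\|_1$. Take $n$ of order $\log\frac1\epsilon$ with a sufficiently large constant. ∎

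*Proof of (1).* Let $S$ be a signed mixture with $k$ terms, and put $A=\int S_+$. Then $A\ge1$ and $\|S\|_1\le2A$. Moreover,
$$\mathrm{TV}(f,S_+/A)=\int(S_+/A-f)_+\le\int(S-f)_+=\mathrm{TV}(f,S).$$
By Theorem 4 with accuracy $\epsilon/2$ and by (3), the density $S_+/A$ is within $\epsilon$ of a mixture with $O(k\log^2\frac1\epsilon)$ components. Taking the infimum over $S$ proves (1). Taking $S=f$ proves the upper bound in (2). ∎

## 4 Converse via one-sided oscillation

### 4.1 General framework

A narrow component can raise a positive sum at one point at almost no cost in $L_1$. The next theorem shows that lowering it is expensive.

**Theorem 5.** *Let $g$ be a positive sum with $m\ge0$ terms. For all $a,y\in\mathbb R$ and $\ell>0$,*
$$a-g(y)\le e^{10\sqrt{m+1}}\cdot\frac1\ell\int_y^{y+\ell}|a-g(x)|\,dx .$$

*Proof.* **Step 1: a bound on sign changes.** Let $\nu$ be a finite nonnegative measure with compact support in $[0,\infty)$, and let $\eta$ be measurable with $|\eta|\le1$. Put
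$$U(x)=\int e^{-\alpha x}\,\nu(d\alpha),\qquad T(x)=\int\eta(\alpha)e^{-\alpha x}\,\nu(d\alpha).$$
We claim that
$$W(a-g-U,\ a-g+T)\le2m. \tag{9}$$

Suppose $m=0$. Since $U$ is nonincreasing and $|T|\le U$, the inequality $a>U(y)$ implies $a+T>0$ on $[y,\infty)$. This proves (9).

For $m\ge1$, we may assume by semicontinuity that the variances are distinct. Let $w\phi_\sigma(\cdot-\theta)$ be the narrowest term. Delete it, reduce the other variances by $\sigma^2$, and replace $\nu$ by $e^{-\sigma^2\alpha^2/2}\nu(d\alpha)$. By induction, the resulting pair $u\le v$ has $W(u,v)\le2m-2$.

Now overwrite both $u$ and $v$ by $-w/h$ on $[\theta,\theta+h]$. Because $w\ge0$, the set $\{u>0\}$ does not grow. On any half-line, $v$ gains at most two sign changes. So the new pair has $W\le2m$. Convolve it with $\phi_\sigma$, apply Lemma 1, and let $h\to0$. This proves (9).

**Step 2: an oscillating perturbation.** By rescaling, take $y=0$ and $\ell=1$. We may assume $b\triangleq a-g(0)>0$. Choose
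$$\omega=\sqrt{\pi(2m+3)},\qquad t=e^{-\omega},\qquad \nu(d\alpha)=\frac b2\sqrt{\frac t{\pi\alpha}}\,e^{-t\alpha}\,d\alpha,\qquad\eta(\alpha)=\cos(\omega\log\alpha).$$
The mass of $\nu$ is $b/2$. Hence $a-g(0)-U(0)>0$ for every restriction of $\nu$ to a compact interval. By (9) and semicontinuity,
$$V(a-g+T;[0,1])\le2m. \tag{10}$$

Since $|\Gamma(\frac12+i\omega)|^2=\pi/\cosh\pi\omega$, there is a phase $\gamma$ such that
$$T(x)=\frac b2\sqrt{\frac{t}{(x+t)\cosh\pi\omega}}\;\cos\big(\omega\log(x+t)-\gamma\big),\qquad x\ge0 .$$
On $[0,1]$ the argument of the cosine increases by more than $\omega^2=\pi(2m+3)$. So $[0,1]$ contains $2m+2$ consecutive intervals between zeros of $T$.

On each of these intervals, the substitution $x\mapsto\log(x+t)$ gives
$$\int|T|\ge\frac{bt}{\omega}\,e^{-\pi\omega/2}\ge be^{-3\omega}\ge be^{-10\sqrt{m+1}} .$$
If $\int_0^1|a-g|$ were smaller than the last quantity, the integrals of $a-g+T$ over these intervals would alternate in sign. This would give $2m+1$ sign changes, contradicting (10). ∎

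### 4.2 Densities with holes

We now show that the costs of separate holes add up. Let $N\ge1$ and $\delta>0$, and put $w=\delta/N$ and $x_i=(i-\frac12)/N$. For a function $f_0$ that is $1$-Lipschitz on $[0,1]$, define
$$F(x)=f_0(x)-\frac1{10}\sum_{i=1}^N\exp\Big(-\frac{(x-x_i)^2}{2w^2}\Big). \tag{11}$$
For small $\delta$, the subtracted term is at most $1/5$ everywhere.

**Proposition 1.** *There is a universal $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. If $g$ is a positive sum with $\int g\le1$ and $\int_0^1|F-g|\le\delta/100$, then $g$ has at least $cN\log^2\frac1\delta$ terms.*

*Proof.* Let $I_i=[(i-1)/N,\,i/N)$. Write $g=g_i+\tilde g_i$, where $g_i$ consists of the $m_i$ terms whose means lie in $I_i$. Let $\Lambda_i$ be the maximum of $|\tilde g_i'|$ on the middle half of $I_i$.

For every $\sigma$ we have $|\phi_\sigma'(x)|\le x^{-2}$. Since the weights are nonnegative and sum to at most one,
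$$\sum_i\Lambda_i\le2N^2\sum_{l\ge0}(l+\tfrac14)^{-2}\le36N^2 .$$
By Markov's inequality, at least $N/2$ indices satisfy both $\Lambda_i\le144N$ and $\int_{I_i}|F-g|\le0.04\,w$. Fix such an index.

There is a point $y\in[x_i,x_i+w]$ with $g(y)\le F(y)+0.04$. Since $e^{-1/2}/10>0.06$, it satisfies $f_0(y)-g(y)\ge0.02$. Put $a=f_0(y)-\tilde g_i(y)$, so that $a-g_i(y)\ge0.02$.

Let $\ell=\sqrt\delta/N$. For small $\delta$, the interval $[y,y+\ell]$ lies in the middle half of $I_i$. Write
$$a-g_i=(F-g)+(f_0-F)+(a-f_0+\tilde g_i).$$
The mean absolute values of the three terms on $[y,y+\ell]$ are at most $0.04\,w/\ell$, $\sqrt{2\pi}\,w/(10\ell)$ and $(1+144N)\ell$, respectively. Their sum is at most $146\sqrt\delta$.

Theorem 5 now gives $0.02\le146\sqrt\delta\,e^{10\sqrt{m_i+1}}$. Hence $m_i\gtrsim\log^2\frac1\delta$ for small $\delta$. The intervals $I_i$ are disjoint, so we may sum over $i$. ∎

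*Proof of the lower bound in (2).* In (11), take $f_0=\phi$, $N=k-1$ and $\delta=200\epsilon$. Then $F>0$ on $[0,1]$, because $\phi\ge0.24$ there.

For $x\notin[0,1]$ we have $|x-x_i|/w^2\ge|x|$. So the ratio of each subtracted Gaussian to $\phi$ decreases as $x$ moves away from $[0,1]$. Thus $F>0$ on $\mathbb R$, and $f=F/\int F$ belongs to $\mathcal S_k$.

If a mixture $g$ satisfies $\mathrm{TV}(f,g)\le\epsilon$, then Proposition 1 applies to $(\int F)\,g$. This completes the proof of Theorem 1. ∎

## 5 Applications and extensions

### 5.1 Besov densities

*Proof of Theorem 2.* Constants here depend on $s$. We use Petrushev's direct theorem ([Pet88]; [DL93, Chapter 12, §8]). It states that for $f\in L_1[0,1]$ and $N\ge1$, there is a piecewise polynomial $f_N$ of degree less than $r$, with at most $N$ pieces, such that $\|f-f_N\|_1\lesssim N^{-s}|f|_{B^s}$.

*One piece.* Let $P$ be a nonzero polynomial of degree less than $r$ on an interval $I$. Let $\Delta$ be the distance to the set consisting of the endpoints of $I$ and the real parts of the roots of $P$. If $x\in I$, $P(x)>0$ and $|z-x|\le\Delta(x)/(3r)$, then
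$$|P(z)/P(x)-1|\le e^{1/3}-1<\tfrac12 .$$
So the function $P_+\mathbf 1_I$ has $R_n(x)\ge\Delta(x)/(3r)$ at such points, for $n\ge r$.

Apply Theorem 3 with $E=\{x\in I:P(x)>0,\ \Delta(x)\ge e^{-n}|I|\}$, and use $|I|\sup_I|P|\lesssim\int_I|P|$. We obtain a positive sum with $O(n^2)$ terms within $O(e^{-n}\int_I|P|)$ of $P_+\mathbf 1_I$.

*Mixtures.* Apply this to each piece of $f_N$, with $N\asymp\epsilon^{-1/s}$ and $n\asymp\log\frac1\epsilon$. Since $|f-(f_N)_+|\le|f-f_N|$, the upper bound for $m^\star$ follows from (3).

For the lower bound, take $f_0=1$ and $\delta=200\epsilon$ in (11), and restrict $F$ to $[0,1]$. By scaling, each hole has $B^s$ seminorm $O(w)$. Since $|\cdot|_{B^s}^\tau$ is subadditive,
$$|F|_{B^s}\lesssim N^{1+s}w=N^s\delta .$$
For $N=\lfloor c\epsilon^{-1/s}\rfloor$, the density $F/\int_0^1F$ therefore lies in $\mathcal B_s$. Proposition 1 gives the claim.

*Signed mixtures.* Write $f_{2^J}=f_1+\sum_{j=1}^J(f_{2^j}-f_{2^{j-1}})$. The term with index $j$ has $O(2^j)$ pieces and norm $O(2^{-js})$. Approximate its positive and negative parts with error at most $2^{-(s+1)(J-j)}$ times that norm.

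The total error is $O(2^{-Js})$, and the number of terms is $O(\sum_j2^j(1+J-j)^2)=O(2^J)$. One further term corrects the total mass. This proves the upper bound for $m^\star_\pm$.

Finally, $f=1+cN^{-s}\sin(2\pi Nx)$ belongs to $\mathcal B_s$ for small $c$. A constant is a pointwise limit of multiples of Gaussians, so Lemma 2 gives $V(S-1)\le2k+2$ for any $S$ with $k$ terms. With $N=4k+4$, the function $S-1$ has constant sign on at least half of the $N$ periods. Hence $\|f-S\|_1\gtrsim k^{-s}$. ∎

### 5.2 Location-scale mixing distributions

Fix $a\ge0$ and $0<\underline\sigma<\bar\sigma$. Let $\mathcal H$ be the class of densities $\int\phi_\sigma(\cdot-\theta)\,dH(\theta,\sigma)$ with $H$ supported on $[-a,a]\times[\underline\sigma,\bar\sigma]$. In [MWY24, Section 5.4] it is shown that $m^\star(\epsilon,\mathcal H)=O(\log\frac1\epsilon)$, and a converse is obtained when all means are constrained to be zero. The general converse needs only Lemma 2.

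**Proposition 2.** *As $\epsilon\to0$, both $m^\star(\epsilon,\mathcal H)$ and $m^\star_\pm(\epsilon,\mathcal H)$ are of order $\log\frac1\epsilon$, with constants depending on $a,\underline\sigma,\bar\sigma$.*

*Proof.* Put $\alpha=1/(2\bar\sigma^2)$, $\beta=1/(2\underline\sigma^2)-\alpha$ and $N=4m+3$. With $T_N$ the Chebyshev polynomial, let
$$D(x)=e^{-\alpha x^2}\,T_N\big(4e^{-\beta x^2/N}-3\big).$$
Expanding $T_N$ and separating the terms by sign gives $D=A_1f_1-A_2f_2$, where $f_1,f_2\in\mathcal H$ and $0\le A_i\le C^N$.

The interval $[0,\sqrt{N\log2/\beta}]$ contains $4m+2$ intervals between consecutive zeros of $D$. On each of them $\int|D|\ge e^{-CN}$. Indeed, $e^{-\alpha x^2}\ge e^{-CN}$ there, the argument of $T_N$ has bounded derivative, and the integral of $|T_N|$ between consecutive zeros is at least $c/N^2$.

Suppose that $g_1,g_2$ have $m$ terms each and $\mathrm{TV}(f_i,g_i)\le\epsilon$. By Lemma 2, $A_1g_1-A_2g_2$ has at most $4m$ sign changes. So on one of these intervals it never takes the sign of $D$. It follows that $4C^N\epsilon\ge e^{-CN}$, and $m\gtrsim\log\frac1\epsilon$. ∎

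### 5.3 A fixed target

The density in Section 4.2 depends on $\epsilon$. A single density can also require the squared logarithm, for example $f\propto e^{-x^2/2}-e^{-x^2}$.

Here, and only here, we use [Dar26, Theorem 1.1]. Let $F$ be continuous on $[-1,1]$, with finitely many pieces, each analytic on its closure, and suppose $F$ is not analytic. That theorem implies that the uniform distance from $F$ to any Gaussian sum with $m\ge1$ terms is at least $e^{-C_F\sqrt m}$.

**Proposition 3.** *If $f\in\mathcal S_k$ has a real zero, then $m^\star(\epsilon,f)\asymp_f\log^2\frac1\epsilon$ as $\epsilon\to0$.*

*Proof.* The upper bound is (2). For the lower bound, put the zero at the origin, so that $f(x)=O(x^2)$. Let $g$ be an $m$-component mixture with $\mathrm{TV}(f,g)\le\epsilon$, and set $\eta=\epsilon^{1/3}$.

Let $g_1$ collect the components with nonnegative means. It is nondecreasing on $(-\infty,0]$, so
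$$\int_{-2}^0g_1\le\frac2\eta\int_{-\eta}^0g=O(\eta^2).$$
Likewise $\int_0^2(g-g_1)=O(\eta^2)$. Thus $g_1$ is within $O(\eta^2)$ of the Lipschitz function $F=f\mathbf 1_{[0,\infty)}$ in $L_1[-2,2]$.

Consequently $|g_1*\phi_\eta-F|=O(\eta)$ on $[-1,1]$. Since $g_1*\phi_\eta$ is a Gaussian sum with at most $m$ terms, the quoted bound gives $m\gtrsim_f\log^2\frac1\epsilon$. ∎

### 5.4 Multiple dimensions

Theorem 1 is special to the line. Ring-shaped densities are used in [LSM+24] to illustrate the benefit of subtraction. The next result shows that for such a shape the benefit is polynomial.

**Proposition 4.** *Let $d\ge2$, and let $f\propto(e^{-|x|^2/2}-e^{1/2-|x|^2})^2$ on $\mathbb R^d$, a signed mixture of three Gaussians. For small $\epsilon$, every mixture of log-concave densities within total variation $\epsilon$ of $f$ has at least $c_d\,\epsilon^{-(d-1)/6}$ components. This includes Gaussian mixtures with arbitrary covariance matrices.*

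*Proof.* Constants here depend on $d$. Put $\delta=\epsilon^{1/3}$, let $K\ge1$ be a large constant, and assume $K\delta\le\frac12$. Consider the shells
$$A=\{1\le|x|\le1+\delta\},\qquad A'=\{1+K\delta\le|x|\le1+2K\delta\}.$$
We claim that every convex set $\Omega$ satisfies
$$|\Omega\cap A'|\le3^{d-1}K\,|\Omega\cap A|+C(K\delta)^{(d+1)/2}. \tag{12}$$
If $\Omega$ misses the open ball of radius $1-K\delta$, then $\Omega\cap A'$ lies in a cap of height $3K\delta$, and the second term suffices.

Otherwise, use polar coordinates about a point of $\Omega$ in that ball. Along a ray, let $r(t)$ be the distance to the sphere $|x|=t$. It is nonnegative, increasing and concave for $t\ge1-K\delta$. Hence
$$r(1+2K\delta)\le3r(1),\qquad r(1+2K\delta)-r(1+K\delta)\le K\big(r(1+\delta)-r(1)\big).$$
If the ray meets $\Omega\cap A'$, then its whole intersection with $A$ lies in $\Omega$. Integrating over rays proves (12).

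Let $g=\sum_{j\le m}g_j$ be the mixture, with the weights included in the $g_j$. Put $\lambda=\min_{A'}f\asymp(K\delta)^2$. Apply (12) to the convex sets $\{g_j>t\}$ and integrate over $t\in(0,\lambda)$. Since $\int_Ag\lesssim\delta^3$, we get
$$cK^3\delta^3-2\delta^3\le\int_{A'}\min(g,\lambda)\le\sum_j\int_{A'}\min(g_j,\lambda)\le CK\delta^3+Cm(K\delta)^{(d+5)/2}.$$
For sufficiently large $K$, this yields $m\gtrsim\delta^{-(d-1)/2}$. ∎

We have not determined the exact price of nonnegativity for $d\ge2$, nor the leading constants in Theorem 1 and Proposition 3.

## Appendix A. Proof of Lemma 4

Rescale so that $I=[-1,1]$, $F(0)=\frac12$ and $0<F\le1$.

**A derivative bound.** We first show that $V(F^{(2r)};I)<r$ implies
$$|F^{(r)}(x)|\le C_1^r\,r!\qquad(|x|\le\tfrac12), \tag{13}$$
with a universal $C_1\ge1$.

Call a polynomial *moderate* if it is bounded by $C^r$ on the disc $|z|\le2$. By Cauchy's estimate, its $j$th derivative is then at most $C^rj!$ on $I$. Put $\chi(y)=(1-y^2)^{2r}$. Integrating by parts $2r$ times shows that, for every moderate $H$,
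$$\Big|\int_I\chi HF^{(2r)}\Big|=\Big|\int_I(\chi H)^{(2r)}F\Big|\le C^r(2r)! . \tag{14}$$

Let $z_1,\dots,z_\nu$, with $\nu\le r-1$, be the points where $F^{(2r)}$ changes sign, and let $Q(y)=\prod_i(y-z_i)$. Then $Q$ is moderate and $QF^{(2r)}$ has constant sign. So (14) gives
$$\int_I\chi\,|QF^{(2r)}|\le C^r(2r)! . \tag{15}$$

Fix $|x|\le\frac12$. Let $p$ be the Taylor polynomial of $1/\chi$ of degree $r$ at $x$. Cauchy's estimate on the circle $|z-x|=\frac14$ shows that $p$ is moderate. Put
$$K(y)=(y-x)^{r-1}p(y)\,\mathbf 1\{y>x\}.$$
For $j\le r-1$, the divided differences of $K$ of order $j$ at distinct points of $I$ are bounded by $\|K^{(j)}\|_{L_\infty(I)}/j!\le C^r$.

Newton's interpolation formula at $z_1,\dots,z_\nu$ therefore gives $K=H+Qb$ on $I$, where $H$ is moderate and $|b|\le C^r$. By (14) and (15),
$$\Big|\int_I\chi KF^{(2r)}\Big|\le C^r(2r)! .$$

On $(x,1]$, the function $\chi K$ coincides with a moderate polynomial $U$. This polynomial vanishes to order $2r$ at $1$, and $U(y)=(y-x)^{r-1}+O((y-x)^{2r})$ near $x$. Integrating by parts thus leaves a single boundary term:
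$$\int_I\chi KF^{(2r)}=\pm(r-1)!\,F^{(r)}(x)+\int_x^1U^{(2r)}F .$$
The last integral is at most $C^r(2r)!$ in absolute value. Since $(2r)!/(r-1)!\le C^rr!$, (13) follows.

**Flatness.** Let $P_r$ be the Taylor polynomial of $F$ of degree $r-1$ at $0$, and let $\eta=e^{-3}/C_1$. By (13), $|F-P_r|\le e^{-3r}$ on $[-\eta,\eta]$ for each power of two $r\in[r_0,n]$.

We use Bernstein's growth estimate. A polynomial of degree at most $j$ that is bounded by one on $[-\eta,\eta]$ is bounded by $(t+\sqrt{1+t^2})^j\le e^{tj}$ on the disc $|z|\le t\eta$. It gives
$$|P_{r_0}|\le2e\quad\text{on }|z|\le\eta/r_0,\qquad|P_{2r}-P_r|\le2e^{-r}\quad\text{on }|z|\le\eta\quad(r_0\le r<n).$$

Summing, $|P_n-\frac12|\le8$ on $|z|\le\eta/r_0$. Since $P_n(0)=\frac12$, the Schwarz lemma gives $|P_n-\frac12|\le\frac14$ on $|z|\le\eta/(32r_0)$. On the real points of this disc, $|F-P_n|\le e^{-3n}\le e^{-n}/2$. So $F$ is $n$-flat at $0$ with this radius and $\lambda=\frac12$. ∎

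## Appendix B. Proof of Lemma 5

The idea is that if $S$ had mass on too many scales, we could subtract a function from it and create more sign changes than Lemma 2 permits.

**Reduction to counting.** For $z\in\mathcal Z$, let $\gamma_z\in(0,\infty]$ be the distance to the next point of $\mathcal Z$ on the right. By reflection, it suffices to bound the part of the integral over the points $x=z+t$ with $0<t\le\gamma_z/2$. At these points $\Delta(x)=t$.

Let $B=C_0/\lambda$, where $C_0$ is a large universal constant, and let $\mathcal T=\{t_*B^j:j\in\mathbb Z\}$. A *site* is a pair $(z,t)\in\mathcal Z\times\mathcal T$ with $t\le\gamma_z/2$. We call $z$ its base and $t$ its level. A site is *active* if $tS(z+t)\ge\lambda$.

Only finitely many sites are active, because $tS(z+t)\to0$ as $t\to0$ and as $t\to\infty$. If $\log t_*$ is uniform on $[0,\log B]$, the integral to be bounded equals $\log B$ times the expected number of active sites. It thus suffices to show that, for each $t_*$, this number is $O(k+|\mathcal Z|)$.

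**Clean sites.** Call $(z,t)$ *clean* if no $y\in\mathcal Z$ satisfies $t/2\le|y-z|\le Bt$. We claim that at most $13|\mathcal Z|$ sites are not clean.

For each base, at most one site has $\gamma_z\le Bt$. The remaining sites at a given level $t$ have bases more than $Bt$ apart. To count those that are not clean, choose maximal $t$-separated subsets $\mathcal Z_t\subset\mathcal Z$, for $t\in\mathcal T$, that increase as $t$ decreases.

Suppose $y$ shows that such a site $(z,t)$ is not clean. Then $\mathcal Z_{t/B}$ contains two distinct points, within $t/B$ of $y$ and of $z$ respectively. They are less than $B^2t$ apart, so one of them is not in $\mathcal Z_{B^2t}$. Charge the site to that point, which lies within $2Bt$ of $z$.

A point belongs to $\mathcal Z_{t/B}\setminus\mathcal Z_{B^2t}$ for at most three levels $t$, and is charged at most four times at each level. This proves the claim.

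**Blocks.** The clean sites therefore form at most $14|\mathcal Z|$ runs, each having a common base and consecutive levels. In each run, list the active sites in increasing order and divide them into consecutive blocks of 13, leaving at most 12 over. Let $N$ be the total number of blocks. It remains to prove that $N\le2k$.

Consider a block with base $z$ and levels $t_0<\dots<t_{12}$. To each even index $i$ attach the function
$$\frac{3\sqrt e}{t_i}\Big(\frac{x-z}{t_i}\Big)^{e_i}\exp\Big(-\frac{(x-z)^2}{2t_i^2}\Big),\qquad e_i=\begin{cases}0,&i=0,4,8,12,\\1,&i=2,6,10.\end{cases}$$
Let $T$ be the sum of these functions over all blocks. Each block contributes $4\cdot2+3\cdot3=17$ to the bound in Lemma 2, so
$$V(S-T)\le2k+17N. \tag{16}$$

**Signs of $S-T$.** Let $(z,t)$ be a site in a block, and let $x=z\pm t$. Since the site is clean, $\Delta(x)\ge t/2$, and hence $|S(x)|\le2/t$.

The function attached to another site $(z',t')$ is at most $\frac C{t'}(1+|x-z'|/t')^{-3}$ in absolute value. Clean sites at level $t'$ have bases more than $Bt'$ apart. So the other sites at level $t'$ contribute in total at most

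- $C/t'$, if $t'>t$;
- $C/(B^3t)$, if $t'=t$;
- $Ct'/t^2$, if $t'<t$, because $|x-z'|\ge t/2$.

The sum over all levels is at most $C/(Bt)$. This is less than $\lambda/t$ when $C_0$ is large.

For even $i$, the function attached to $(z,t_i)$ has modulus $3/t_i$ at $z\pm t_i$, so it determines the sign of $S-T$ at both points. For odd $i$, no function is attached and $S(z+t_i)\ge\lambda/t_i$, so $S-T$ is positive at $z+t_i$.

Hence the signs of $S-T$ alternate along $z+t_0,z+t_1,\dots,z+t_{12}$, and also along $z-t_0,z-t_2,\dots,z-t_{12}$. Each block thus gives 12 sign changes on $I^+=[z+t_0,z+t_{12}]$ and 6 on $I^-=[z-t_{12},z-t_0]$.

**Disjointness.** A block lies in one run, so no $y\in\mathcal Z$ satisfies $t_0/2\le|y-z|\le Bt_{12}$. For a point of $I^+$, the unique nearest point of $\mathcal Z$ is $z$. For a point of $I^-$, the nearest point lies to its right. Blocks with the same base have disjoint ranges of levels. The only possible overlap is therefore between intervals $I^-$ with different bases $z<z'$.

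Let the levels of these two blocks be $t_i$ and $t'_i$. We have $z'-z\ge\gamma_z>Bt_{12}$. Moreover, either $z'-z>Bt'_{12}$ or $z'-z<t'_0/2$. In the first case $z'-t'_{12}>z$. In the second case $z'-t'_0<z-t'_0/2<z-t_{12}$. In both cases the intervals are disjoint.

It follows that $V(S-T)\ge18N$. Comparing with (16) gives $N\le2k$. ∎
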